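\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Sel}{\mathit{Sel}}
\newcommand{\Trig}{\mathit{Trig}}
\newcommand{\Vars}{\mathit{Vars}}
\newcommand{\Gr}{\mathit{Gr}}
\newcommand{\Filter}{\mathit{Filter}}
\newcommand{\even}{\mathit{even}}

\title{A Short Completeness Proof for Trigger Selection,\\ with a Corrected Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider first-order clauses without equality, saturated by Resolution and Factoring under a valid selection function, with the selected literals used as triggers. The completeness theorem of Lynch and Miner says that a model of the ground clauses which triggers no new instance extends to a model of all the clauses. A five-clause example shows that the statement, as printed, needs a correction. It suffices either to strengthen validity, in a way that keeps all their examples of valid selection, or to keep their validity and let certain subsets of the triggers fire. We give one short proof of both versions. It assigns one atom at a time and preserves a single invariant, with no ordering on clauses and no smallest counterexample. The model obtained is the one they construct.
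\end{abstract}

\section{Introduction}

An SMT solver commonly handles a quantified clause by waiting until designated parts of it, its \emph{triggers}, match the current ground model, and then adding the matching instance \cite{DNS}. When no new instance appears, the solver holds a partial model. In general it cannot tell whether the instances it never generated can be satisfied as well.

\begin{example}
In the following theory $X$ is a variable, and the triggers are underlined.
\[
\neg \even(X) \vee \underline{\neg \even(s(X))}
\qquad\qquad
\even(X) \vee \underline{\even(s(X))}
\]
The ground clause $\even(s(a))$ falsifies an instance of the first trigger, so the solver adds $\neg\even(a)\vee\neg\even(s(a))$. It then stops with the model $\{\even(s(a)),\neg\even(a)\}$, although infinitely many instances remain unexamined.
\end{example}

Lynch and Miner \cite{LM} explained why the solver may answer ``satisfiable'' here: the theory is saturated by Resolution and Factoring, and the triggers are the literals selected for those rules. Their main result (Theorem~1 and Corollary~1 of \cite{LM}\footnote{We use the definitions and numbering of the arXiv version.}) asserts that the partial model then extends to a model of the theory, provided that the selection function is \emph{valid}. Their proof adapts the method of Bachmair and Ganzinger \cite{BG}. It orders the ground clauses, attaches an interpretation to each of them, compares these with a limit interpretation, and refutes a smallest false clause in three cases.

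We give a simpler argument. Call a selected literal a \emph{pivot} if it is negative or is the largest literal left in its clause. We keep extending the partial model so that every remaining clause that is minimal under inclusion has a pivot. This is possible because of one observation. If $A$ is the least undefined atom, then $A$ and $\neg A$ cannot both be pivots of minimal clauses: the clause with pivot $A$ would be the unit clause $A$, and resolving with it would shorten the other one. So $A$ can be assigned without falsifying any such pivot. Once all atoms are assigned there are no pivots, and therefore no clause remains to be satisfied.

The printed theorem cannot be proved exactly as it stands. Its proof asserts that a clause which keeps a selected literal also keeps a pivot. Validity does not quite ensure this, and Example~\ref{counter} refutes the statement. We prove the full conclusion whenever that assertion holds. We also prove it under either of two corrections: requiring the validity condition for every proper subset of the triggers, or allowing every valid selection function and instantiating on the subsets that fail the condition.

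Section~2 fixes notation. Section~3 gives the inference rules, the counterexample and the corrections. Section~4 contains the proof. Section~5 discusses earlier work, and Section~6 concludes.

\section{Preliminaries}

We work in first-order logic without equality, over a signature with at least one constant. A \emph{clause} is a finite multiset of literals, and $\subseteq$ and $-$ are multiset inclusion and difference. The complement of a literal $L$ is $\bar L$. A \emph{tautology} is a clause containing a complementary pair. A clause $C$ \emph{subsumes} $D$ if $C\sigma\subseteq D$ for some substitution $\sigma$. We write $\Vars(C)$ for the variables of $C$. For a possibly infinite clause set $S$, we write $g(S)$ for its ground clauses, $ng(S)$ for its other clauses, and $\Gr(S)$ for the ground instances of its clauses.

As in \cite{LM}, literals are compared by a totalizable, well-founded atom ordering $<$. Precisely, $<$ is \emph{stable} ($L<L'$ implies $L\theta<L'\theta$), and on ground literals we fix an extension of it to a well-ordering $\prec$ in which $\neg A$ immediately follows $A$.\footnote{Every well-founded ordering of the ground atoms extends to a well-ordering: sort the atoms by rank, and well-order each rank arbitrarily.} A literal is \emph{maximal} in a clause if no literal of the clause exceeds it under $<$. The words \emph{least} and \emph{largest} refer to $\prec$.

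An \emph{interpretation} $I$ is a set of ground literals with no complementary pair. A ground literal $L$ is \emph{true} in $I$ if $L\in I$, \emph{false} if $\bar L\in I$, and \emph{undefined} otherwise. If no literal is undefined, $I$ is \emph{total}. For a ground clause $C$, we write $I\models C$ if some literal of $C$ is true. We call $I$ a \emph{model} of $S$ if $I\models C$ for every $C\in\Gr(S)$. The clause $\Filter(C,I)$ is obtained from a ground clause $C$ by deleting the literals false in $I$.

\section{Inference System}

We recall the system of \cite{LM}. A \emph{selection function} assigns to each $C\in ng(S)$ a multiset $\Sel(C)\subseteq C$ with $\Vars(\Sel(C))=\Vars(C)$. Throughout the paper the triggers are the selected literals, that is, $\Trig=\Sel$. The premises of the following rules belong to $ng(S)$ and are renamed apart, and $M$ is an interpretation.

\medskip\noindent\textbf{Resolution:}
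\[
\frac{A\vee\Gamma\qquad \neg B\vee\Delta}{(\Gamma\vee\Delta)\sigma}
\]
where $A$ and $\neg B$ are selected, and $\sigma$ is a most general unifier of the atoms $A$ and $B$.

\medskip\noindent\textbf{Factoring:}
\[
\frac{A\vee B\vee\Gamma}{(A\vee\Gamma)\sigma}
\]
where $A$ is selected, and $\sigma$ is a most general unifier of the atoms $A$ and $B$.

\medskip\noindent\textbf{$M$-Instantiation:}
\[
\frac{C}{C\theta}
\]
where $C\theta$ is ground, and every literal of $\Sel(C)\theta$ is false in $M$.

\medskip
The set $S$ is \emph{saturated by Resolution and Factoring} if each conclusion of these rules is a tautology or is subsumed by a clause of $S$. It is \emph{saturated by $M$-Instantiation} if each conclusion of that rule belongs to $S$.

\begin{definition}
A proper submultiset $T$ of $\Sel(C)$ is \emph{removable} if $\Sel(C)-T$ contains a negative literal or contains all maximal literals of $C-T$. The function $\Sel$ is \emph{valid} if, for every $C\in ng(S)$, every $T\subseteq\Sel(C)$ with $\Vars(T)\neq\Vars(C)$ is removable. It is \emph{strongly valid} if, for every $C\in ng(S)$, every $T\subsetneq\Sel(C)$ is removable.
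\end{definition}

Validity is the hypothesis of \cite{LM}. It handles the situation where the falsified triggers miss a variable, while Instantiation handles the situation where all triggers are falsified. Neither applies when some, but not all, of the triggers are falsified and those already contain every variable. Completeness can then fail.

\begin{example}\label{counter}
We identify the two variables in the fourth clause of \cite[Example~5]{LM}. Order atoms by their predicates, with $p<q<r$, and select the underlined literals.
\begin{align*}
C_1&:\ \underline{\neg p(X)}\vee\neg q(X) &
C_4&:\ \underline{p(X)}\vee q(X)\vee\underline{\neg r(X)}\\
C_2&:\ p(X)\vee\underline{\neg q(X)} &
C_5&:\ r(a)\\
C_3&:\ \neg p(X)\vee\underline{q(X)}
\end{align*}
The selection is valid: only $T=\emptyset$ has to be tested, and each non-ground clause selects a negative literal or its only maximal literal. Factoring does not apply. The only resolvents come from $C_3,C_2$ and from $C_4,C_1$, and both are tautologies. The model $M=\{r(a)\}$ of $C_5$ triggers no instance. So all hypotheses of \cite[Theorem~1 and Corollary~1]{LM} hold. But the set is unsatisfiable, since it implies all four clauses $(\neg)p(a)\vee(\neg)q(a)$.
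\end{example}

The step of \cite{LM} that fails is the second item of the case distinction in the proof of Theorem~1. It asserts that a filtered clause with a selected literal, but no selected negative literal, has its largest literal selected. The filtered clause $\underline{p(a)}\vee q(a)$ does not.

One correction is to assume strong validity. By the next proposition, this keeps both families in \cite[Proposition~2]{LM}, and every selection presented as valid in the examples and appendices of that paper.

\begin{proposition}
A valid selection function is strongly valid if, for each $C\in ng(S)$, either all selected literals are negative, or no $T\subsetneq\Sel(C)$ contains all variables of $C$. The latter holds when just one literal is selected.
\end{proposition}

\begin{proof}
Let $T\subsetneq\Sel(C)$. In the first case $\Sel(C)-T$ contains a negative literal. In the second case validity applies to $T$. If just one literal is selected, then $T$ is empty, while $C$ has a variable.
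\end{proof}

The other correction admits every valid selection function and supplies the missing instances.

\medskip\noindent\textbf{Extended $M$-Instantiation:}
\[
\frac{C}{C\theta}
\]
where $C\in ng(S)$, $C\theta$ is ground, and $T=\{L\in\Sel(C)\mid L\theta\text{ is false in }M\}$ is not removable.

\medskip
This includes the case $T=\Sel(C)$. Saturation again means that all conclusions belong to $S$. For a valid selection function, $T$ contains all variables of $C$, so $\theta$ is still found by matching triggers against $M$. For a strongly valid one, the rule is exactly $M$-Instantiation.

\section{Completeness Proof}

Fix a clause set $S$. For a model $I$ of $g(S)$, the clauses that remain to be satisfied are
\[
R(I)=\{\Filter(E,I)\mid E\in\Gr(S),\ E\text{ is not a tautology},\ I\not\models E\}.
\]
All their literals are undefined in $I$. Since $I$ is a model of $g(S)$, each $E$ here has the form $C\theta$ with $C\in ng(S)$. A literal of $K\in R(I)$ is \emph{selected} if it belongs to $\Sel(C)\theta$ for some such $C\theta$ giving $K$. A clause of $R(I)$ is \emph{minimal} if it properly contains no clause of $R(I)$.

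\begin{definition}
A \emph{pivot} of $K\in R(I)$ is a selected literal that is negative or is largest in $K$. We call $I$ \emph{safe} if every clause of $R(I)$ contains a clause of $R(I)$ that has a pivot; equivalently, if every minimal clause has a pivot. We say that $I$ \emph{forces} an atom $A$ if the unit clause $A$ is in $R(I)$ and $A$ is selected in it.
\end{definition}

Filtering can destroy a pivot only by falsifying it. That is, if $K\in R(I)$, $I\subseteq J$ and $J\not\models K$, then $\Filter(K,J)$ is in $R(J)$, and it inherits every pivot of $K$ that is not false in $J$.

Saturation by Resolution and Factoring is used only in the following lemma.

\begin{lemma}\label{shorten}
Let $S$ be saturated by Resolution and Factoring, let $I$ be a model of $g(S)$, and let $K$ be minimal in $R(I)$. For every atom $A$:
\begin{enumerate}
\item[(a)] If $A$ is selected in $K$, then $A$ occurs only once in $K$.
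\item[(b)] If $\neg A$ is selected in $K$, then $I$ does not force $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $C\theta$ be an instance that gives $K$ with the stated literal selected, and let $K^-$ be $K$ with one occurrence of that literal deleted. If (a) fails, Factoring applies to $C$, on two atoms that $\theta$ maps to $A$. If (b) fails, Resolution applies to $C$ and the clause of $ng(S)$ that gives the unit clause $A$. Since the unifier is most general, in either case the conclusion has a ground instance $E$ consisting of $K^-$ and literals false in $I$.

No literal of $E$ is true in $I$, so a complementary pair in $E$ would lie in $K^-$, which has none. Thus neither $E$ nor the conclusion is a tautology. By saturation, some $E'\in\Gr(S)$ is contained in $E$. Then $\Filter(E',I)$ belongs to $R(I)$ and is contained in $K^-$, contradicting the minimality of $K$.
\end{proof}

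\begin{theorem}\label{main}
If $S$ is saturated by Resolution and Factoring, then every safe model $M$ of $g(S)$ extends to a total model $M^*$ of $S$.
\end{theorem}

\begin{proof}
Start from $M$. Given the current interpretation $I$, take the least undefined atom $A$. Add $A$ if $I$ forces it, and add $\neg A$ otherwise. Take unions at limit stages, and continue until a total interpretation $M^*$ is reached. We show that every stage is safe.

Suppose that $I$ is safe and $J$ is obtained from it by assigning $A$. A pivot $P$ of a minimal clause $K\in R(I)$ is not false in $J$:
\begin{itemize}
\item If $P=\neg A$, then $I$ does not force $A$, by Lemma~\ref{shorten}(b). So $P\in J$.
\item If $P=A$, then $A$ is both the largest literal of $K$ and the least undefined literal, so $K$ consists of copies of $A$. By Lemma~\ref{shorten}(a), $I$ forces $A$. So $P\in J$.
\item Any other $P$ stays undefined.
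\end{itemize}
Now each clause of $R(J)$ is $\Filter(K_0,J)$ for some $K_0\in R(I)$ with $J\not\models K_0$. For a minimal $K\subseteq K_0$, it contains the clause $\Filter(K,J)\in R(J)$, which inherits a pivot from $K$. So $J$ is safe.

Suppose that $J$ is the union of a chain of safe stages, and let $K_0\in R(J)$. Clauses are finite, so $K_0\in R(I)$ for some $I$ in the chain. Hence $K_0$ contains some $K\in R(I)$ with a pivot. The literals of $K$ are undefined in $J$, so $K$ belongs to $R(J)$, with the same pivot. So $J$ is safe.

Thus $M^*$ is safe. As it is total, any clause of $R(M^*)$ would be empty and have no pivot. Hence $R(M^*)=\emptyset$, and $M^*$ satisfies every clause of $\Gr(S)$ that is not a tautology. Being total, it satisfies the tautologies too.
\end{proof}

Instantiation and validity serve only to make the initial model safe. The next corollary has the hypotheses of \cite[Theorem~1]{LM}, together with any one of three conditions. The first two are the corrections of Section~3. The third is the assertion on which the proof in \cite{LM} relies.

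\begin{corollary}\label{complete}
Let $\Sel$ be valid, with $\Trig=\Sel$. Let $M$ be a model of $g(S)$, and let $S$ be saturated by Resolution and Factoring and by $M$-Instantiation. Assume one of the following:
\begin{enumerate}
\item $\Sel$ is strongly valid.
\item $S$ is saturated by Extended $M$-Instantiation.
\item Every clause of $R(M)$ that has a selected literal has a pivot.
\end{enumerate}
Then $M$ is safe, and therefore extends to a model of $S$.
\end{corollary}

\begin{proof}
Let $K\in R(M)$ be given by the instance $C\theta$, and let $T=\{L\in\Sel(C)\mid L\theta\text{ is false in }M\}$. Then $K\subseteq(C-T)\theta$, and the literals of $(\Sel(C)-T)\theta$ are selected in $K$. We find a pivot of $K$.

Since $M\not\models C\theta$, the ground clause $C\theta$ is not in $S$. So $T\neq\Sel(C)$ by saturation, and $K$ has a selected literal. This suffices under condition~3. Under condition~1 or~2, it follows that $T$ is removable. If $\Sel(C)-T$ contains a negative literal $L$, then $L\theta$ is a pivot. Otherwise choose $L\in C-T$ with $L\theta$ largest. By stability $L$ is maximal in $C-T$, so it belongs to $\Sel(C)-T$, and again $L\theta$ is a pivot.
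\end{proof}

This finishes the completeness proof. The statement in \cite{LM} also names a particular model, and we check that we have obtained that one. Only this comparison needs an ordering on clauses, because their definition uses one.

Let $F(S)=\{\Filter(E,M)\mid E\in\Gr(ng(S)),\ M\not\models E\}$, which is $R(M)$ together with some tautologies. In \cite[Definition~2]{LM}, the clauses of $F(S)$ are examined in the multiset extension of $\prec$. A clause \emph{produces} an atom $A$ if $A$ is its largest literal, is selected and occurs once, and the clause is false when exactly the previously produced atoms are true. The interpretation $M^{F(S)}$ makes the produced atoms true and the other atoms of $F(S)$ false.

\begin{corollary}
Under the hypotheses of Corollary~\ref{complete}, $M^{F(S)}$ is the restriction of $M^*$ to the atoms of $F(S)$. Consequently $M^{F(S)}$ is a model of $F(S)$, and $M\cup M^{F(S)}$ is an interpretation and a model of $S$.
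\end{corollary}

\begin{proof}
We show by induction that an atom $A$ undefined in $M$ is produced if and only if $A\in M^*$. Let $I$ be the stage at which $A$ is the least undefined atom. The only candidates for producing $A$ are the clauses $A\vee\Delta\in F(S)$ with $A$ selected and all atoms of $\Delta$ below $A$. By definition, $I$ forces $A$ exactly when some candidate has $\Delta$ false in $I$. A clause producing an atom below $A$ precedes all candidates. So, by induction, $\Delta$ has the same value in $I$ as when its candidate is examined. Hence the first candidate with $\Delta$ false in $I$ produces $A$, and if there is none, $A$ is not produced.

Each clause of $F(S)$ is true in $M^*$, and hence in its restriction $M^{F(S)}$. Finally, $M\cup M^{F(S)}\subseteq M^*$, and every clause of $\Gr(S)$ is true in $M$ or contains a clause of $F(S)$.
\end{proof}

\section{Related Work}

The closest work is that of Lynch and Miner \cite{LM}. The link between selection and triggers, the inference system, the validity condition and the use of filtering are theirs. The lifting step in Lemma~\ref{shorten} is standard, and its treatment of subsumption and tautologies parallels their Lemma~1. Their model construction comes from Bachmair and Ganzinger \cite{BG}. Han and Lynch \cite{HL} study a related combination of Superposition and Instantiation for equational theories, also by a smallest-counterexample argument. Dross et al.\ \cite{DCKP} obtain decision procedures from axioms with triggers, given proofs of completeness and termination for the axioms.

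Assigning atoms in increasing order is an old idea. It underlies semantic trees \cite{KH}, which Goubault-Larrecq and Jouannaud \cite{GJ} apply to ordered resolution with selection. Dechter and Rish \cite{DR} use it to build a model without backtracking after directional resolution. In their setting negative literals are not freely selected, and it is enough to maintain that no clause is false. Safety strengthens that invariant so as to accommodate both selection and an initial partial model. Our assignment step resembles the pure literal rule \cite{DP}, applied only to the pivots of minimal clauses. Other completeness proofs for resolution on arbitrary sets of ground clauses were given by Bezem \cite{Bezem} and Socher-Ambrosius \cite{SA}.

\section{Conclusion}

For clauses without equality that are saturated by Resolution and Factoring, a safe partial model can always be extended by its least undefined atom and remain safe. The only inferences needed to see this delete one literal from a filtered clause, so inclusion replaces the clause ordering and a single lifting argument serves both rules. This yields the completeness theorem of Lynch and Miner, with their model, for strongly valid selection functions. With Extended Instantiation it yields the theorem for all valid selection functions. Example~\ref{counter} shows that some correction is unavoidable.

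We have not re-examined the termination and complexity arguments of \cite{LM}. Where they invoke completeness, Corollary~\ref{complete} supplies it for strongly valid selection functions. It would be useful to know which of their bounds hold for Extended Instantiation.

\end{document}
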